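# Short proofs of the risk bounds for multitask and transfer sparse coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give elementary proofs of the two excess risk bounds of Maurer, Pontil and Romera-Paredes for learning a dictionary from many tasks. The bound for learning to learn follows, with smaller constants in all three terms, when each task is replaced by one of its examples, chosen at random. No Gaussian variables and no Khintchine inequality are needed. For the multitask bound, one Gaussian integral replaces the concentration inequality of Talagrand type used before. The original multitask argument drops a factor of two, and we also show how to obtain the constants as they were stated. The only result we quote is the bounded difference inequality.

## 1 Introduction

When many linear prediction tasks are sparse over one unknown dictionary, their data can be pooled to estimate it. Maurer, Pontil and Romera-Paredes (2013), henceforth MPR, proved two dimension-free guarantees for this procedure. One concerns the training tasks (multitask learning). The other concerns new tasks from the same environment (learning to learn, in the sense of Baxter, 2000). We prove both, with no added assumptions and with no constant larger than theirs.

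For learning to learn, the difficulty is that the training error of a task is a nonlinear function of all the inner products between atoms and inputs. MPR bound its increments by a Euclidean norm, pass to Gaussian averages and apply Slepian's lemma. The simplest later argument we know uses the vector contraction inequality of Maurer (2016). It also passes to the Euclidean norm, and then returns to a linear expression through a lower Khintchine inequality or through Gaussian multipliers. Our observation is that both steps can be omitted. The increments are bounded directly by an average over examples of a maximum over atoms, and this is at most the mean absolute value of a random linear form. The usual proof of scalar contraction then applies.

For multitask learning, MPR use a concentration inequality for Rademacher suprema which is related to Talagrand's convex distance inequality, and then integrate a tail bound. The streamlined treatment of Maurer, Pontil and Romera-Paredes (2014) does the same. We use instead that an extreme code assigns each task to a single atom. The supremum over dictionaries is then a sum of *independent* Hilbert space norms, whose exponential moments can be bounded by direct calculation.

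Several ingredients are borrowed. The decomposition of the transfer risk and the reduction to extreme codes are as in MPR, the former going back to Maurer (2009). The induction in Lemma 4 is that of Meir and Zhang (2003), in the randomized form used by Maurer (2016). Symmetrization is standard (Bartlett and Mendelson, 2002), as is the bound on a finite maximum (Massart, 2000). The Gaussian integral in Lemma 6 is used by Hsu, Kakade and Zhang (2012), and the coupling in Lemma 8 is due to Tolstikhin, Zhivotovskiy and Blanchard (2015). We prove each of these in the form needed.

Section 2 recalls the method, Section 3 states the bounds, and Section 4 concludes. Appendix A collects the tools and Appendix B gives the proofs.

## 2 Method

Let $H$ be a real Hilbert space. Given $T$ samples of size $m$, the method solves

$$
\min_{D\in\mathcal D_K}\frac1T\sum_{t=1}^T\hat R_D(\mathbf z_t),
\qquad
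\hat R_D(\mathbf z)=\min_{\gamma\in\mathcal C_\alpha}\frac1m\sum_{i=1}^m\ell(\langle D\gamma,x_i\rangle,y_i).
\tag{1}
$$

The notation is as follows.

- $\mathcal D_K$ consists of the linear maps $D:\mathbb R^K\to H$ whose atoms $d_k=De_k$ have norm at most one.
- $\mathcal C_\alpha=\{\gamma\in\mathbb R^K:\|\gamma\|_1\le\alpha\}$ is the set of codes. In particular $\|D\gamma\|\le\alpha$.
- $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_T)$ is the data, with $\mathbf z_t=((x_{ti},y_{ti}))_{i\le m}\in(H\times\mathbb R)^m$. The inputs form an array $\mathbf X$ with rows $\mathbf x_t$.
- The loss $\ell$ takes values in $[0,1]$ and is $L$-Lipschitz in its first argument.

We write $D(\mathbf Z)$ and $\gamma_1(\mathbf Z),\dots,\gamma_T(\mathbf Z)$ for minimizers in (1).

## 3 Learning bounds

Throughout, $0<\delta<1$. The bounds involve the empirical covariance $\hat\Sigma(\mathbf x)=\frac1m\sum_i x_i\otimes x_i$ through

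$$
S_1(\mathbf X)=\frac1T\sum_t\operatorname{tr}\hat\Sigma(\mathbf x_t),
\qquad
S_\infty(\mathbf X)=\frac1T\sum_t\lambda_{\max}(\hat\Sigma(\mathbf x_t)).
$$

### 3.1 Multitask learning

Fix probability measures $\mu_1,\dots,\mu_T$ on $H\times\mathbb R$. A dictionary $D$ and codes $\boldsymbol\gamma\in\mathcal C_\alpha^T$ have the task-average risk

$$
R(D,\boldsymbol\gamma)=\frac1T\sum_t\mathbb E_{(x,y)\sim\mu_t}\,\ell(\langle D\gamma_t,x\rangle,y).
$$

**Theorem 1.** *Let $c_K=4$ for $K\le12$ and $c_K=2$ for $K>12$. With probability at least $1-\delta$ over $\mathbf Z\sim\prod_t\mu_t^m$,*

$$
R(D(\mathbf Z),\boldsymbol\gamma(\mathbf Z))-\inf_{D,\boldsymbol\gamma}R(D,\boldsymbol\gamma)
\le L\alpha\sqrt{\frac{c_KK\,S_1(\mathbf X)}{mT}}
+L\alpha\sqrt{\frac{8S_\infty(\mathbf X)\ln(2K)}{m}}
+\sqrt{\frac{8\ln(3/\delta)}{mT}}.
$$

We compare this with the earlier results.

1. Theorem 1 of MPR has $2(K+12)$ in place of $c_KK$, and $4/\delta$ in place of $3/\delta$. It follows, because $c_KK\le2(K+12)$.

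2. The argument in MPR, as written, gives twice the first two terms of their statement. The proposition in their Appendix B.1 bounds the unnormalized Rademacher average by $mT$ times these terms, and their generalization bound multiplies this average by $2/(mT)$. Their 2014 estimate gives $c_K=4$, with $64$ in place of $8$ in the second term. We know of no earlier proof of the stated constants.

3. Lemma 6 and Proposition 7 replace the earlier arguments. They give the bound above with $c_K=4$ for every $K$, which already improves on what those arguments yield. The rest of Appendix B.1 serves only to lower $c_K$ to $2$.

### 3.2 Learning to learn

An environment $\mathcal E$ is a distribution over tasks $\tau$, each with a law $\mu_\tau$ on $H\times\mathbb R$. Let $\rho_{\mathcal E}$ be the law of a sample obtained by drawing $\tau\sim\mathcal E$ and then $\mathbf z\sim\mu_\tau^m$. The algorithm $A_D$ maps $\mathbf z$ to $D\gamma$, where $\gamma$ attains the minimum in $\hat R_D(\mathbf z)$. Its transfer risk and the benchmark are

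$$
R_{\mathcal E}(A_D)=\mathbb E_{\tau}\,\mathbb E_{\mathbf z\sim\mu_\tau^m}\,\mathbb E_{(x,y)\sim\mu_\tau}\,\ell(\langle A_D(\mathbf z),x\rangle,y),
$$

$$
R_{\rm opt}=\inf_{D\in\mathcal D_K}\mathbb E_\tau\min_{\gamma\in\mathcal C_\alpha}\mathbb E_{(x,y)\sim\mu_\tau}\,\ell(\langle D\gamma,x\rangle,y).
$$

Put $S_\infty(\mathcal E)=\mathbb E_{\mathbf z\sim\rho_{\mathcal E}}\lambda_{\max}(\hat\Sigma(\mathbf x))$.

**Theorem 2.** *With probability at least $1-\delta$ over $\mathbf Z\sim\rho_{\mathcal E}^T$,*

$$
R_{\mathcal E}(A_{D(\mathbf Z)})-R_{\rm opt}
\le 2L\alpha K\sqrt{\frac{S_1(\mathbf X)}{T}}
+L\alpha\sqrt{\frac{8S_\infty(\mathcal E)\ln(2K)}{m}}
+\sqrt{\frac{8\ln(1/\delta)}{T}}.
$$

Two comparisons are in order.

1. The right side in Theorem 2 of MPR is
$$
L\alpha K\sqrt{\frac{2\pi S_1(\mathbf X)}{T}}+4L\alpha\sqrt{\frac{S_\infty(\mathcal E)(2+\ln K)}{m}}+\sqrt{\frac{8\ln(4/\delta)}{T}}.
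$$
Each of its terms is at least the corresponding term above, so their theorem follows.

2. In place of our leading constant $2$, the inequality of Maurer (2016) gives $2\sqrt2$ with the sharp Khintchine constant, and $\sqrt{2\pi}$ with Gaussian multipliers.

The proof is in Appendix B.2. It does not use Appendix B.1.

## 4 Summary

Both proofs use the $\ell_1$ constraint before any Euclidean estimate is made. In learning to learn it produces a maximum over atoms, which random signs dominate with constant one. In multitask learning it splits the tasks into independent groups. We have not addressed the conjecture of MPR that $K/\sqrt T$ in Theorem 2 can be improved to $\sqrt{K/T}$.

# Appendix

## A Notation and tools

Like MPR, we take the measurability of suprema and minimizers for granted. The letters $\sigma$ and $\varepsilon$, with any indices, denote independent uniform signs.

### A.1 Covariances

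For a finite sequence $\mathbf x=(x_j)$ in $H$, the trace and the largest eigenvalue of $\sum_jx_j\otimes x_j$ are

$$
s(\mathbf x)=\sum_j\|x_j\|^2,\qquad v(\mathbf x)=\sup_{\|d\|\le1}\sum_j\langle d,x_j\rangle^2 .
$$

Both are subadditive under concatenation, and neither increases when an entry is replaced by $0$. For an array with rows $\mathbf x_t$ put $\bar s(\mathbf X)=\sum_ts(\mathbf x_t)$ and $\bar v(\mathbf X)=\sum_tv(\mathbf x_t)$. For a $T\times m$ array these equal $mT\,S_1(\mathbf X)$ and $mT\,S_\infty(\mathbf X)$.

### A.2 Concentration inequalities

**Theorem 3** (McDiarmid, 1989). *Let $F$ be a function of $n$ independent random variables which changes by at most $c$ when one of them is changed. Then $\Pr\{F-\mathbb EF\ge a\}\le e^{-2a^2/(nc^2)}$ for all $a\ge0$.*

We also use two elementary facts. Since $\cosh a\le e^{a^2/2}$,

$$
\mathbb E\exp\Big(\sum_ja_j\sigma_j\Big)\le\exp\Big(\frac12\sum_ja_j^2\Big).
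\tag{2}
$$

If $\mathbb Ee^{\lambda F_j}\le e^{\lambda b+\lambda^2v/2}$ for all $\lambda>0$ and $j\le N$, then Jensen's inequality gives

$$
\mathbb E\max_{j\le N}F_j\le\inf_{\lambda>0}\frac1\lambda\ln\sum_j\mathbb Ee^{\lambda F_j}\le b+\sqrt{2v\ln N}.
\tag{3}
$$

### A.3 Rademacher averages

For a family $f=(f_1,\dots,f_n)$ of bounded real functions on a set $\Theta$, let

$$
\mathcal R(f)=\mathbb E_\sigma\sup_{\theta\in\Theta}\sum_j\sigma_jf_j(\theta).
$$

**Lemma 4.** *Let $g_1,\dots,g_n$ be independent random functions on $\Theta$, each drawn from a finite set of bounded functions. If*

$$
|f_j(\theta)-f_j(\theta')|\le\mathbb E|g_j(\theta)-g_j(\theta')|\qquad\text{for all }j,\theta,\theta',
$$

*then $\mathcal R(f)\le\mathbb E\,\mathcal R(g)$.*

*Proof.* For any bounded function $h$,

$$
\begin{aligned}
2\,\mathbb E\sup_\theta(h+\sigma_jf_j)
&=\sup_{\theta,\theta'}\big[h(\theta)+h(\theta')+f_j(\theta)-f_j(\theta')\big]\\
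&\le\mathbb E\sup_{\theta,\theta'}\big[h(\theta)+h(\theta')+|g_j(\theta)-g_j(\theta')|\big]
=2\,\mathbb E\sup_\theta(h+\sigma_jg_j).
\end{aligned}
$$

In the last step the absolute value can be dropped, by the symmetry between $\theta$ and $\theta'$. Apply this for $j=1,\dots,n$ in turn, conditionally on $h=\sum_{i<j}\sigma_ig_i+\sum_{i>j}\sigma_if_i$. ∎

For deterministic $g$ this is the usual contraction lemma.

**Lemma 5.** *Let $f_1,\dots,f_n:\Theta\to[0,1]$ be independent random functions, and let $\hat\theta$ minimize $F=\sum_jf_j$. Put $r(\theta)=\mathbb EF(\theta)$ and $\Delta=\mathbb E\sup_\theta(r-F)$. Then*

*(i) $\Delta\le2\,\mathbb E\mathcal R(f)$;*

*(ii) with probability at least $1-\delta$, $\;r(\hat\theta)-\inf r\le2\mathcal R(f)+\sqrt{8n\ln(1/\delta)}$;*

*(iii) with probability at least $1-\delta$, $\;r(\hat\theta)-\inf r\le\Delta+\sqrt{2n\ln(1/\delta)}$.*

*Proof.* Let $f'$ be an independent copy of $f$. By Jensen's inequality and symmetry,

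$$
\Delta\le\mathbb E\sup_\theta\sum_j(f'_j-f_j)=\mathbb E\sup_\theta\sum_j\sigma_j(f'_j-f_j)\le2\,\mathbb E\mathcal R(f).
\tag{4}
$$

Fix $\theta^*$. Since $F(\hat\theta)\le F(\theta^*)$,

$$
r(\hat\theta)-r(\theta^*)\le\Phi:=\sup_\theta(r-F)+F(\theta^*)-r(\theta^*),
$$

and $\mathbb E\Phi=\Delta$. Changing one $f_j$ changes $\Phi$ by at most $2$ and $\mathcal R(f)$ by at most $1$. Apply Theorem 3 with $c=4$ to $\Phi-2\mathcal R(f)$, whose mean is nonpositive, or with $c=2$ to $\Phi$. This gives (ii) and (iii) with $r(\theta^*)$ in place of $\inf r$. As $r(\theta^*)$ decreases to $\inf r$ the exceptional events increase, so the bounds pass to the limit. ∎

## B Proofs

### B.1 Multitask learning

In this section $\theta=(D,\boldsymbol\gamma)$ ranges over $\mathcal D_K\times\mathcal C_\alpha^T$, $n=mT$, and

$$
f_{ti}(\theta)=\ell(\langle D\gamma_t,x_{ti}\rangle,y_{ti}).
$$

In the notation of Lemma 5, the excess risk in Theorem 1 is $(r(\hat\theta)-\inf r)/n$.

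**Lemma 6.** *Let $U=\sum_j\sigma_jx_j$, $s=s(\mathbf x)$ and $v=v(\mathbf x)$. Then $\mathbb Ee^{\lambda\|U\|}\le e^{\lambda\sqrt s+\lambda^2v/2}$ for all $\lambda>0$.*

*Proof.* We may assume $s>0$. Put $a=\sqrt s+\lambda v$. Let $\zeta$ be an independent standard Gaussian vector in the span of the $x_j$, and let $\nu_l$ be the eigenvalues of $\sum_jx_j\otimes x_j$ on this span. By (2),

$$
\mathbb Ee^{\frac{\lambda}{2a}\|U\|^2}
=\mathbb Ee^{\sqrt{\lambda/a}\,\langle\zeta,U\rangle}
\le\mathbb Ee^{\frac\lambda{2a}\sum_j\langle\zeta,x_j\rangle^2}
=\prod_l\Big(1+\frac{\lambda\nu_l}{a-\lambda\nu_l}\Big)^{1/2}
\le e^{\lambda\sqrt s/2}.
$$

The last step uses $a-\lambda\nu_l\ge\sqrt s$ and $\sum_l\nu_l=s$. Now apply $\|U\|\le a/2+\|U\|^2/(2a)$. ∎

**Proposition 7.** *For any fixed array of examples with $T$ rows, of any finite length,*

$$
\mathcal R(f)\le L\alpha\Big(\sqrt{K\bar s(\mathbf X)}+\sqrt{2T\bar v(\mathbf X)\ln(2K)}\Big).
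$$

*Proof.* By Lemma 4 we may replace $f_{ti}$ by $L\langle D\gamma_t,x_{ti}\rangle$. The resulting sum is linear in the codes, so it suffices to consider the $(2K)^T$ choices $\gamma_t=\alpha b_te_{k_t}$ with $b_t=\pm1$. For one such choice, the supremum over $D$ is $L\alpha$ times

$$
G=\sum_{k=1}^K\Big\|\sum_{t:\,k_t=k}\sum_i\sigma_{ti}b_tx_{ti}\Big\|.
$$

The $K$ norms involve disjoint sets of signs and are therefore independent. Their parameters in Lemma 6 satisfy $\sum_ks_k=\bar s$ and $\sum_kv_k\le\bar v$. Since $\sum_k\sqrt{s_k}\le\sqrt{K\bar s}$, we get $\mathbb Ee^{\lambda G}\le e^{\lambda\sqrt{K\bar s}+\lambda^2\bar v/2}$. Apply (3) with $N=(2K)^T$. ∎

Insert Proposition 7 into Lemma 5(ii) and divide by $n$. This proves the bound of Theorem 1 with $c_K=4$ for every $K$, and so proves the theorem for $K\le12$.

To reach $c_K=2$ we avoid the last inequality in (4) and treat the two samples as a single sample of double size. Let $\eta$ be a $T\times2m$ array of signs whose rows are independent and uniform among the sign vectors with sum zero.

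**Lemma 8.** *For bounded functions $g_{ti}$, $t\le T$, $i\le2m$,*

$$
\mathbb E\sup_\theta\sum_{t,i}\eta_{ti}g_{ti}(\theta)\le\mathcal R(g)+\sup_\theta\Big(T\sum_{t,i}g_{ti}(\theta)^2\Big)^{1/2}.
$$

*Proof.* Construct $\eta$ from $\sigma$ by flipping, independently in each row, $\frac12|\sum_i\sigma_{ti}|$ uniformly chosen entries of the majority sign. The joint law of a row of $(\sigma,\eta)$ is invariant under permutations and under a global change of sign. Hence $\eta$ has the required law, and $\mathbb E[\sigma_{ti}\eta_{ti}\mid\eta]$ is a constant $p$, the same for all $t$, $i$ and $\eta$. Averaging over $i$ gives

$$
0\le1-p=\frac1{2m}\mathbb E\Big|\sum_i\sigma_{ti}\Big|\le\frac1{\sqrt{2m}}.
$$

Thus $\eta=\mathbb E[\sigma\mid\eta]+(1-p)\eta$, where the second array has Euclidean norm at most $\sqrt T$. Apply Jensen's inequality to the first part and the Cauchy–Schwarz inequality to the second. ∎

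*Proof of Theorem 1 for $K>12$.* Put $u=\sqrt{n\ln(3/\delta)/2}$. Let $s_0$ be a $\delta/3$-quantile of $\bar s(\mathbf X)$, so that

$$
\Pr\{\bar s(\mathbf X)<s_0\}\le\delta/3\le\Pr\{\bar s(\mathbf X)\le s_0\},
$$

and let $v_0$ be such a quantile of $\bar v(\mathbf X)$. We claim that

$$
\Delta\le L\alpha\Big(\sqrt{2Ks_0}+\sqrt{8Tv_0\ln(2K)}\Big)+2u.
\tag{5}
$$

This suffices. By Lemma 5(iii) and a union bound, with probability at least $1-\delta$ we have $r(\hat\theta)-\inf r\le\Delta+2u$, $s_0\le\bar s(\mathbf X)$ and $v_0\le\bar v(\mathbf X)$. Since $4u=\sqrt{8n\ln(3/\delta)}$, division by $n$ gives the theorem.

To prove (5), let $M$ be the least number of inputs in $\mathbf X$ which must be replaced by $0$ to make $\bar s\le s_0$. Changing one input changes $M$ by at most one. Theorem 3, applied to $-M$, gives

$$
\delta/3\le\Pr\{M=0\}\le e^{-2(\mathbb EM)^2/n},
$$

so $\mathbb EM\le u$. The same argument applies to $\bar v$ and $v_0$.

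Extend each row of $\mathbf Z$ by $m$ further independent examples from $\mu_t$, and make both replacements in both halves. This gives a set $J$ of positions, depending only on the data, with $\mathbb E|J|\le4u$. The $T\times2m$ array $\tilde{\mathbf X}$ whose inputs in $J$ are set to $0$ satisfies $\bar s(\tilde{\mathbf X})\le2s_0$ and $\bar v(\tilde{\mathbf X})\le2v_0$.

The $2m$ examples of a row are exchangeable. The first inequality in (4) therefore reads

$$
\Delta\le\mathbb E\,\mathbb E_\eta\sup_\theta\sum_{t\le T,\,i\le2m}\eta_{ti}f_{ti}(\theta),
\tag{6}
$$

with $\eta$ independent of the data. Fix the data and put

$$
g_{ti}(\theta)=\ell(\langle D\gamma_t,\tilde x_{ti}\rangle,y_{ti})-\ell(0,y_{ti}),
$$

so that $\sum_{t,i}g_{ti}(\theta)^2\le2L^2\alpha^2v_0$. Outside $J$, the function $f_{ti}-g_{ti}$ is constant in $\theta$. On $J$ it equals $f_{ti}$, and so lies within $\frac12$ of the constant $\frac12$. Constants contribute nothing, because all the signs have mean zero. Lemma 8 and Proposition 7 now give

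$$
\mathbb E_\eta\sup_\theta\sum_{t,i}\eta_{ti}f_{ti}(\theta)
\le\frac{|J|}2+L\alpha\Big(\sqrt{2Ks_0}+\sqrt{Tv_0}\,\big(2\sqrt{\ln(2K)}+\sqrt2\big)\Big).
$$

For $K>12$ we have $\ln(2K)>3$, and hence $2\sqrt{\ln(2K)}+\sqrt2\le\sqrt{8\ln(2K)}$. Substitution in (6) proves (5). ∎

### B.2 Learning to learn

The key estimate replaces each task by one random example.

**Proposition 9.** *Fix $\mathbf Z$ and let $f_t(D)=\hat R_D(\mathbf z_t)$ for $D\in\mathcal D_K$. Then $\mathcal R(f)\le L\alpha K\sqrt{T\,S_1(\mathbf X)}$.*

*Proof.* Draw $I_1,\dots,I_T$ independently and uniformly from $\{1,\dots,m\}$, and put

$$
g_t(D)=L\alpha\sum_k\varepsilon_{tk}\langle d_k,x_{tI_t}\rangle .
$$

For $a\in\mathbb R^K$ we have $a_k=\mathbb E[\varepsilon_k\sum_l\varepsilon_la_l]$, and so $\max_k|a_k|\le\mathbb E|\sum_l\varepsilon_la_l|$. Two minima differ by at most the largest difference of the functions minimized. Since $\ell$ is $L$-Lipschitz and $\|\gamma\|_1\le\alpha$, it follows that

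$$
|f_t(D)-f_t(D')|\le\frac{L\alpha}m\sum_i\max_k|\langle d_k-d'_k,x_{ti}\rangle|\le\mathbb E|g_t(D)-g_t(D')|.
$$

By Lemma 4 and Jensen's inequality,

$$
\mathcal R(f)\le L\alpha\sum_k\mathbb E\Big\|\sum_t\sigma_t\varepsilon_{tk}x_{tI_t}\Big\|
\le L\alpha K\Big(\sum_t\mathbb E\|x_{tI_t}\|^2\Big)^{1/2}
=L\alpha K\sqrt{T\,S_1(\mathbf X)}.\qquad∎
$$

*Proof of Theorem 2.* Let $Q(D)=\mathbb E_{\mathbf z\sim\rho_{\mathcal E}}\hat R_D(\mathbf z)$. For each task the expected minimum over $\gamma$ is at most the minimum of the expectations, so $\inf_DQ(D)\le R_{\rm opt}$. By Lemma 5(ii) with $n=T$ and Proposition 9, with probability at least $1-\delta$,

$$
Q(D(\mathbf Z))-R_{\rm opt}\le2L\alpha K\sqrt{\frac{S_1(\mathbf X)}T}+\sqrt{\frac{8\ln(1/\delta)}T}.
\tag{7}
$$

Now fix $D$. Conditionally on the task, apply Lemma 5(i) and then Lemma 4 to the $m$ functions $\gamma\mapsto\ell(\langle D\gamma,x_i\rangle,y_i)$ on $\mathcal C_\alpha$. This gives the first inequality in

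$$
\begin{aligned}
R_{\mathcal E}(A_D)-Q(D)
&\le\frac{2L\alpha}m\,\mathbb E\max_k\Big|\sum_i\sigma_i\langle d_k,x_i\rangle\Big|\\
&\le\frac{2L\alpha}m\,\mathbb E\sqrt{2v(\mathbf x)\ln(2K)}
\le L\alpha\sqrt{\frac{8S_\infty(\mathcal E)\ln(2K)}m}.
\end{aligned}
$$

The second follows from (2) and (3) with $N=2K$. The third is Jensen's inequality, since $\mathbb Ev(\mathbf x)=mS_\infty(\mathcal E)$. The bound is deterministic and holds for every $D$. Take $D=D(\mathbf Z)$ and add (7). ∎
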